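# A Logarithmic Law for Decentralized Frequency Containment Under Sampling and Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much frequency margin is lost when $m$ grid-following inverters must arrest an under-frequency excursion without communicating. We consider a reduced linear network model, sufficient inverter headroom, and deterministic sampled-data filters with latency $\tau$ that do not act before measuring a deviation. The rate of change of frequency, excluding the direct effect of the filters, is at most $R$. The total corrective power may not exceed $gRM$, where $M$ is the total inertia and $g>1$. A centralized filter then needs a margin of $\tau R$. We prove that the best margin for local filters, in the worst case over networks, is $(1+o(1))\,\tau R\log(m)/r_g$, where $r_g>1$ solves $e^{r-1}=gr$. The limit is $m\to\infty$ with $g$ and the number of samples per latency fixed. The lower bound allows nonlinear, time-varying filters with unlimited memory and an exact model. The upper bound is attained by an exponential filter that does not know the topology. Under the same constraints, the forward-Euler version of a recent decentralized control barrier function filter needs a worst-case margin of order at least $\tau R\sqrt m$, however it is tuned. For bounded loads and small latency, we also prove two-sided containment with margin $O(\tau\log m)$ without assuming a bound on the rate of change of frequency.

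## I. Introduction

After a loss of generation, grid-following (GFL) inverters can inject power well before turbine governors respond. It is attractive to let each inverter act on its own frequency measurement, because no communication infrastructure is then needed. A system operator must know what this choice costs: how far can the frequency fall below the level at which the inverters start to act?

Ajeyemi and Dall'Anese [1] recently showed that a centralized control barrier function (CBF) filter can be approximated by local dynamic filters with time constant $\epsilon$. With exact, instantaneous measurements, the frequency violation is $O(\epsilon)$ on bounded time intervals. In that setting the cost of decentralization can be made arbitrarily small. Sampling and delay prevent this limit from being taken, and their treatment is left in [1] for future work.

With delay, a difficulty appears that faster tuning cannot remove. An inverter that sees its frequency fall does not know how many others are about to respond. A strong response is excessive if all of them act, and a weak response is insufficient if it acts alone. It learns the outcome only after one latency, and a small response can be concealed by a change of load.

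This paper computes the resulting loss. Let $\tau$ be the latency, $R$ a bound on the uncontrolled rate of change of frequency (RoCoF), and $g>1$ the permitted power overshoot factor. For the reduced model of [1] and the sampled-data filters defined in Section II, the optimal worst-case margins are

$$
\tau R\ \ \text{(centralized)},\qquad (1+o(1))\,\frac{\tau R}{r_g}\log m\ \ \text{(local)}, \tag{1}
$$

where $r_g>1$ solves $e^{r-1}=gr$.

*Connections to the literature.* CBF filters are developed in [3], and barrier-based transient frequency control in [4]. The closest works are [1], [2], from which we take the model and the use of local RoCoF in place of model-based computation. They bound the error of particular delay-free filters and give no lower bound over controllers. Delay is treated in [5], [6] through stability conditions for linear frequency controllers. Limitations of local or distributed architectures are known for voltage feasibility [7], noise in integral control [8], and variance under communication latency [9]. To our knowledge, the optimal frequency excursion of local controllers under delay has not been characterized.

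Multiplicative updates are classical. They underlie the exponential multiplier method [10], slow start in congestion control [11], and distributed solvers for positive linear programs [13]. Paganini, Doyle, and Low [12] use an exponential response to make the linearized gain of a delayed loop independent of the number of sources. Our filter uses the same idea, and on a single machine it is close to the Ricker map [14]. The new elements are a large-signal power bound with the same constant on every network and a converse showing that the resulting trade-off is optimal.

*Contributions.* All results concern the reduced model with sufficient headroom.

*(c1)* We propose a local exponential filter and bound its power and frequency excursion on every network, for every disturbance satisfying the RoCoF bound (Theorem 1).

*(c2)* We prove a lower bound for all deterministic local sampled-data filters that meet the power budget and are inactive at rest (Theorem 2). This gives (1) for a fixed number of samples per latency (Theorem 3). The forward-Euler version of the filter of [1] needs a worst-case margin of order at least $\tau R\sqrt m$ (Proposition 2).

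*(c3)* We show that growth with $m$ persists without a power budget. On a single machine with an unknown set of online inverters, the narrowest band that these filters can guarantee has half-width $(1+o(1))\tau R\log m/\log\log m$ (Theorem 4).

*(c4)* For bounded loads and small latency, we prove two-sided containment without assuming a RoCoF bound. The filters switch off in finite time if the loads become constant and the resulting equilibrium lies sufficiently inside the dead band (Theorem 5). Under the RoCoF bound, an exponential droop curve retains a logarithmic margin with unknown, time-varying delays (Proposition 3).

Section II formulates the problem, Section III presents the filter, and Section IV states the results. Section V evaluates the bounds, and Section VI concludes. The longer proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

*Notation:* Vector inequalities are componentwise. The vector $\mathbf 1$ has all entries equal to one, and $\mathbf 1_{\mathcal A}$ is the indicator vector of a set $\mathcal A$. We write $\mathsf{ReLU}(u)=\max\{u,0\}$ and, for $P\succ0$, $\|v\|_P=(v^\top Pv)^{1/2}$. Logarithms are natural. Relations involving time derivatives hold almost everywhere.

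### A. Power Transmission System Model

We use the reduced model of [1] for a connected network with generator buses $\mathcal G$ and GFL buses $\mathcal F=\{1,\dots,m\}$. With angles measured from a reference generator $N$,

$$
\begin{aligned}
\dot\theta_n&=\omega_{\mathcal G,n}-\omega_{\mathcal G,N},\qquad n\in\mathcal G\setminus\{N\},\\
M_{\mathcal G}\dot\omega_{\mathcal G}&=-\mathcal B_{\rm r}\begin{bmatrix}\theta\\0\end{bmatrix}-D_{\rm e}\omega_{\mathcal G}+p_{\rm m}+d_1+\Phi^\top z,\\
T_{\mathcal G}\dot p_{\rm m}&=-p_{\rm m}-R_{\mathcal G}^{-1}\omega_{\mathcal G}+d_2 .
\end{aligned}\tag{2}
$$

The positive diagonal matrices $M_{\mathcal G}=\operatorname{diag}(M_n)$, $T_{\mathcal G}$, and $R_{\mathcal G}$ contain the inertias, governor time constants, and droop coefficients. The matrix $\mathcal B_{\rm r}$ is the Kron-reduced Laplacian, and $D_{\rm e}\succ0$ includes the nominal primary response of the inverters. The input $d=(d_1,d_2)$ collects loads and schedules, and $z\in\mathbb R^m$ is the corrective power.

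The frequency deviations at the GFL buses are $\omega=\Phi\omega_{\mathcal G}$. The frequency-divider matrix $\Phi$ is entrywise nonnegative and satisfies $\Phi\mathbf 1=\mathbf 1$ [1], [15]. If a GFL bus is adjacent only to generators, its row of $\Phi$ consists of its normalized line susceptances. With $x=(\theta,\omega_{\mathcal G},p_{\rm m})$, we write

$$
\dot x=Ax+Bd+Gz,\qquad \omega=Cx. \tag{3}
$$

It follows that

$$
\dot\omega=\varphi+\Gamma z,\qquad \varphi:=C(Ax+Bd),\qquad \Gamma:=\Phi M_{\mathcal G}^{-1}\Phi^\top . \tag{4}
$$

We call $\varphi$ the *drift*. It takes values in $\operatorname{range}\Phi$, and every bounded measurable signal with values in that space is produced by a suitable $d_1$. Define

$$
M:=\sum_{n\in\mathcal G}M_n,\qquad \gamma:=\frac1{\min_n M_n},\qquad \chi:=M\max_{i,l}\Gamma_{il}.
$$

**Lemma 1 (Properties of the coupling).** The entries of $\Gamma$ lie in $[0,\gamma]$, and $1\le\chi\le\gamma M$. For all $z\ge0$ and $k>0$,

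$$
z^\top\Gamma z\ge \frac{\|z\|_1^2}{M}, \tag{5a}
$$

$$
\sum_{i\in\mathcal F} z_i\,e^{-k(\Gamma z)_i}\le\frac{M}{ek}. \tag{5b}
$$

*Proof.* The entrywise bound holds because the rows of $\Phi$ are probability vectors. Put $u=M_{\mathcal G}^{-1}\Phi^\top z\ge0$. Then $\Gamma z=\Phi u$, $\sum_nM_nu_n=\|z\|_1$, and $z^\top\Gamma z=\sum_nM_nu_n^2$. The Cauchy–Schwarz inequality gives (5a), and a unit vector in (5a) gives $\chi\ge1$. By Jensen's inequality,

$$
\sum_i z_ie^{-k(\Phi u)_i}\le\sum_{i,n}z_i\Phi_{in}e^{-ku_n}=\sum_nM_nu_ne^{-ku_n}\le\frac M{ek}.\qquad\Box
$$

Inequality (5b) is the key to the upper bound. It holds because the weights with which a bus averages the generator frequencies are also the weights with which its injection is shared among the generators.

### B. Problem Statement

The corrective power equals a constant $z[j]$ on each interval $[jT_s,(j+1)T_s)$, $j\ge0$, and we write $\omega[j]=\omega(jT_s)$. For a given integer $\nu\ge1$, the value $z[j]$ may use measurements up to time $(j+1-\nu)T_s$. The *latency* is $\tau:=\nu T_s$. The case $\nu=1$ is sampling without additional delay.

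Fix an *activation level* $\omega_{\rm a}$ and set $h_i:=\omega_i-\omega_{\rm a}$. To compare filters, we start from rest at this level: $h(t)=0$ for $t\le0$.

**Definition 1 (Local filters).** A family of *local filters* is a collection of arbitrary deterministic maps

$$
z_i[j]=F_{i,j}\bigl(h_i|_{(-\infty,\,(j+1-\nu)T_s]}\bigr)\in\mathbb R,\qquad F_{i,j}(0)=0. \tag{6}
$$

A *centralized filter* is defined in the same way, with the vector $h$ in place of $h_i$. $\Box$

The condition $F_{i,j}(0)=0$ says that a filter does not act before it has measured a deviation. The maps may differ between inverters and may depend on all network parameters. Signaling through the grid is allowed.

A drift is *admissible* if it is measurable, takes values in $\operatorname{range}\Phi$, and satisfies $\|\varphi(t)\|_\infty\le R$. On a single machine, cancelling the drift $-R$ takes power $RM$. Given an overshoot factor $g>1$, we therefore impose the *budget*

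$$
\|z[j]\|_1\le gRM\qquad\text{for all } j \text{ and all admissible drifts.} \tag{7}
$$

No other saturation is imposed. We consider two settings.

- **(K)** *Known fleet.* All inverters are online.
- **(P)** *Plug-and-play fleet.* An arbitrary nonempty set of inverters is online, and the others have $z_i=0$. Local filters do not know this set, and (7) must hold for each choice of it.

The *margin* of a family of filters is the supremum of $-h_i(t)$ over time, online buses, admissible drifts and, in (P), online sets. It is the distance that must be left between the activation level and the lower frequency limit.

**Problem 1 (Cost of decentralization).** For a given network, consider the infimum of the margin over local filters satisfying (7). Determine its supremum over networks with $m$ GFL buses, denoted by $W_{\rm K}(m,g)$ in setting (K) and by $W_{\rm P}(m,g)$ in setting (P). $\Box$

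## III. Exponential Filter for Frequency Containment

### A. Centralized Benchmark

**Proposition 1 (Centralized margin).** On every network, the least margin of a centralized filter that knows the online set and satisfies (7) is $\tau R$. $\Box$

Any growth of the local margin with $m$ is therefore due to the lack of communication.

### B. Local Exponential Filter

The under-frequency branch of the filter in [1], with its barrier at $\omega_{\rm a}$, is

$$
\epsilon\dot z_i=-z_i+\mathsf{ReLU}\bigl(z_i-k_i(\dot\omega_i+ah_i)\bigr). \tag{8}
$$

We keep the projected RoCoF update in (8), but apply it to the logarithm of the shifted power. Let $\rho_i[j]:=(\omega_i[j+1]-\omega_i[j])/T_s$ be the average RoCoF while $z[j]$ is applied. For parameters $k,b>0$, the *exponential filter* is

$$
\begin{aligned}
y_i[j+\nu]&=\begin{cases}\mathsf{ReLU}\bigl(y_i[j]-k\rho_i[j]\bigr),&\omega_i[j+1]<\omega_{\rm a},\\0,&\text{otherwise,}\end{cases}\\
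z_i[j]&=b\bigl(e^{y_i[j]}-1\bigr),
\end{aligned}\tag{9}
$$

with $y_i[j]=0$ for $j<\nu$. This filter has the form (6).

The *two-sided* filter has a second level $\omega_{\rm b}>\omega_{\rm a}$ and a mirrored state, also initialized at zero:

$$
\begin{aligned}
y_i'[j+\nu]&=\begin{cases}\mathsf{ReLU}\bigl(y_i'[j]+k\rho_i[j]\bigr),&\omega_i[j+1]>\omega_{\rm b},\\0,&\text{otherwise,}\end{cases}\\
z_i[j]&=b\bigl(e^{y_i[j]}-e^{y_i'[j]}\bigr).
\end{aligned}\tag{10}
$$

At most one of $y_i[j]$ and $y_i'[j]$ is nonzero. For either filter, a power bound gives a frequency bound.

**Lemma 2 (Local certificate).** Suppose that $\omega_i(0)\ge\omega_{\rm a}$, $\dot\omega_i\ge-\Lambda$, and $|z_i[j]|\le\bar S$ for all $j$, where $\Lambda,\bar S>0$. Then

$$
\omega_i(t)\ge\omega_{\rm a}-\frac\tau k\log\Bigl(1+\frac{\bar S}b\Bigr)-\Lambda T_s,\qquad t\ge0. \tag{11}
$$

For the two-sided filter, the mirrored statement holds at $\omega_{\rm b}$.

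*Proof.* We have $0\le y_i[j]\le\bar y:=\log(1+\bar S/b)$. Suppose that $h_i[J]<0$, and let $j_0<J$ be the last earlier index with $h_i[j_0]\ge0$. For $j_0\le j<J$, (9) gives $y_i[j+\nu]-y_i[j]\ge-k\rho_i[j]$. Summing yields

$$
\frac k{T_s}\bigl(h_i[j_0]-h_i[J]\bigr)\le\sum_{j=J}^{J+\nu-1}y_i[j]-\sum_{j=j_0}^{j_0+\nu-1}y_i[j]\le\nu\bar y .
$$

Hence $h_i[J]\ge-\tau\bar y/k$. Between samples, $h_i$ decreases by at most $\Lambda T_s$. $\Box$

## IV. Analysis and Fundamental Limits

Define $\psi(r):=e^{r-1}/r$ for $r>0$. This function is convex, with minimum $\psi(1)=1$. For $g>1$, let $r_g$ be the unique solution of $\psi(r)=g$ in $(1,\infty)$.

### A. Guarantee on Every Network

**Theorem 1 (Power and frequency bounds).** Let $r,\delta>0$ and $g:=\psi(r)+\delta$. Suppose that every online inverter runs (9) with

$$
k=\frac rR,\qquad b=\frac{\delta RM}{m(e^r-1)}. \tag{12}
$$

If $\omega(0)\ge\omega_{\rm a}\mathbf 1$ and $\varphi(t)\ge-R\mathbf 1$ in (4), then, at all times and for every online $i$,

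$$
\|z\|_1\le gRM,\qquad 0\le z_i\le\frac{\psi(r)R}{\Gamma_{ii}}+\frac{\delta RM}m, \tag{13a}
$$

$$
\omega_{\rm a}-\omega_i\le\frac{\tau R}r\log\Bigl(1+\frac{g(e^r-1)m}\delta\Bigr)+RT_s. \tag{13b}
$$

$\Box$

The theorem allows singular $\Gamma$, discontinuous loads, and an infinite horizon. The tuning does not involve $\Phi$ or the individual inertias. The second bound in (13a) specifies a sufficient headroom for each inverter.

**Remark 1 (Measurement errors).** Suppose that each frequency sample has an error of size at most $\bar\eta$. After linear interpolation of the errors, the measured frequency satisfies (4) with drift at least $-(R+2\bar\eta/T_s)$. Theorem 1 then applies to the measured frequency with this larger value of $R$, provided that it starts at or above $\omega_{\rm a}$. The true frequency is lower by at most $\bar\eta$. $\Box$

### B. Limits of All Local Filters

**Theorem 2 (Lower bound).** Consider setting (K) on a network with $\Gamma\succ0$, or setting (P) on any network. Let $g>1$ and $r:=r_{g\chi}$. Every family of local filters satisfying (7) has margin at least

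$$
\frac{\tau R}{r}\,\log\Bigl((1-e^{1-r})^2\,\frac m\nu\Bigr). \tag{14}
$$

$\Box$

The proof uses loads that conceal the response of a group of inverters. While the group is concealed, its members cannot tell how large it is. The budget then limits how quickly almost all inverters can increase their power.

Combining the two theorems gives the main result.

**Theorem 3 (Logarithmic law).** For every $g>1$ there are constants $c_g$ and $m_g$, depending only on $g$, such that for all $m\ge m_g$,

$$
\frac{\tau R}{r_g}\Bigl(\log\frac m\nu-c_g\Bigr)\le W_{\rm K}(m,g)\le W_{\rm P}(m,g)\le\frac{\tau R}{r_g}\bigl(\log m+\log\log m+c_g\bigr). \tag{15}
$$

In particular, for fixed $\nu$ both margins equal $(1+o(1))\tau R\log(m)/r_g$. The upper bound is attained by (9). In setting (P), the lower bound already holds on a network with one generator. $\Box$

Three comments clarify the scope of this result.

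*(i) Particular networks.* For a fixed set of generators, $\chi\le\gamma M$ is bounded independently of $m$. Thus, for fixed $g$ and $\nu$, the optimal margin in (P) is $\Theta(\tau R\log m)$ wherever the inverters are connected. In (K), some networks are easier. If $\Gamma$ is diagonal and known, the centralized filter can be implemented locally.

*(ii) Disturbances used.* In (K), the proof uses drifts that differ between buses. When $\Gamma$ is nearly singular, these can require large differences between generator frequencies. In (P), all GFL buses follow one common ramp, and no such differences are needed.

*(iii) Starting at nominal frequency.* Suppose that $\omega_{\rm a}<0$ and that the filters are inactive while their measurements have stayed in $[\omega_{\rm a},0]$. A common ramp can first bring all buses to $\omega_{\rm a}$ at a sampling instant. The maps in (6) are arbitrary and can incorporate this history, so (14) still holds.

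We next consider the filter (8). Its forward-Euler implementation with the latest available measurement is

$$
\begin{aligned}
z_i[j+1]&=(1-\vartheta_i)z_i[j]+\vartheta_i\,\mathsf{ReLU}\bigl(z_i[j]+k_iE_i[j+1-\nu]\bigr),\\
E_i[l]&:=-\rho_i[l]-a_ih_i[l+1],
\end{aligned}\tag{16}
$$

with $z_i[0]=0$, $\vartheta_i=T_s/\epsilon_i\in(0,1]$, $k_i>0$, and $a_i\ge0$.

**Proposition 2 (Margin of the dynamic CBF filter).** In either setting of Theorem 2, every tuning of (16) that satisfies (7) has margin at least

$$
\frac{\tau R}2\Bigl\lfloor\sqrt{\frac m{2g\chi}}\Bigr\rfloor .\qquad\Box
$$

The parameters here may be chosen separately at each bus, with full knowledge of the network.

The containment problem in [1] has two frequency limits and no power budget. The next result shows that the upper frequency limit alone forces growth with $m$.

**Theorem 4 (Narrowest band).** Consider setting (P) with one generator, fixed $\nu$, and $\omega(t)=0$ for $t\le0$. Let $\Omega_m$ be the infimum of the numbers $\Omega$ for which some local filters (6), with $h=\omega$, keep $|\omega_i(t)|\le\Omega$ for all admissible drifts and online sets. No budget is imposed. Then, as $m\to\infty$,

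$$
\Omega_m=(1+o(1))\,\tau R\,\frac{\log m}{\log\log m}.\qquad\Box
$$

### C. Two-Sided Containment in Closed Loop

The drift depends on the state, so a bound on it is an assumption about the operating region. We now replace that assumption by bounds on the loads and the initial state. We also allow different buses to cross opposite levels at the same time.

Let $\widehat{\mathcal B}_{\rm r}\succ0$ be $\mathcal B_{\rm r}$ with the reference row and column removed, and set $P:=\operatorname{blkdiag}(\widehat{\mathcal B}_{\rm r},M_{\mathcal G},T_{\mathcal G}R_{\mathcal G})$. Using $\mathcal B_{\rm r}\mathbf 1=0$ in (2) gives

$$
x^\top PAx=-\omega_{\mathcal G}^\top D_{\rm e}\omega_{\mathcal G}-p_{\rm m}^\top R_{\mathcal G}p_{\rm m},\qquad PG=C^\top,\qquad G^\top PG=\Gamma. \tag{17}
$$

LaSalle's principle shows that $A$ is Hurwitz.

**Theorem 5 (Containment and finite activation).** Fix $A$, $P$, levels $\omega_{\rm a}<0<\omega_{\rm b}$, and numbers $X_0,\bar f>0$. There are positive constants $k,\beta,\bar S,\Lambda,\tau_0,c$, depending only on these data, with the following property.

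Let $\tau\le\tau_0$, and let all $m$ inverters run the two-sided filter with gain $k$ and $b=\beta/m$. Suppose that $\|x(0)\|_P\le X_0$, that $\omega_i(0)\in[\omega_{\rm a},\omega_{\rm b}]$ for all $i$, and that $d$ is measurable with $\|Bd(t)\|_P\le\bar f$. Then the solution of (3) satisfies:

*i)* $\|z\|_1\le\bar S$, $\|\dot\omega\|_\infty\le\Lambda$, and, for all $i$ and $t\ge0$,

$$
\omega_{\rm a}-c\,\tau\log(m+1)\le\omega_i(t)\le\omega_{\rm b}+c\,\tau\log(m+1). \tag{18}
$$

*ii)* Suppose also that $d(t)=d^\star$ for all large $t$, and that the common frequency $\omega^\star$ at $x^\star=-A^{-1}Bd^\star$ lies in $(\omega_{\rm a}+\tau\Lambda,\ \omega_{\rm b}-\tau\Lambda)$. Then $x(t)\to x^\star$ exponentially, and $z(t)=0$ for all large $t$. $\Box$

Given limits $\underline\omega<\omega_{\rm a}$ and $\overline\omega>\omega_{\rm b}$, (18) guarantees that they are never violated whenever $\tau\log(m+1)$ is below a fixed constant. The constants in Theorem 5 are not claimed to be sharp. Only the corrective power is delayed; the primary response contained in $A$ is instantaneous, as in [1].

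### D. Unknown and Time-Varying Delays

The filter (9) uses a known common latency and a common sampling clock. The logarithmic order requires neither. Define the exponential droop command

$$
\zeta_i(t):=b\bigl(e^{\mathsf{ReLU}(-h_i(t))/\sigma}-1\bigr). \tag{19}
$$

**Proposition 3 (Exponential droop).** Let $r,\delta>0$, $\sigma=\tau R/r$, and $b=\delta RM/m$. Consider a solution of (4) with $h(t)\ge0$ for $t\le0$ and $\varphi\ge-R\mathbf 1$. Suppose that each $z_i$ is measurable and that $z_i(t)$ lies between the minimum and maximum of $\zeta_i$ on $[t-\tau,t]$. Then

$$
\|z\|_1\le(1+r)e^r(1+2\delta)RM,\qquad -h_i\le\tau R+\frac{\tau R}r\log\bigl((2+\delta^{-1})m\bigr).\qquad\Box
$$

The hypothesis covers unknown bus-dependent delays, asynchronous sampling, and moving averages of the command. No RoCoF estimate is used. Any budget $g>1$ can be met by taking $r$ and $\delta$ small.

## V. Numerical Values of the Bounds

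Table I evaluates the bounds in setting (P) with one generator, $R=0.5$ Hz/s, $T_s=10$ ms, $\tau=50$ ms, and $g=1.5$. The exponential filter uses $r=2$ and $\delta=0.14$. The entries are values of the formulas above, not simulation results.

**Table I.** Bounds on the margin, in Hz.

| $m$ | Centralized | Any local filter | Exponential filter (9) | CBF filter (16) |
|---|---|---|---|---|
| $10^2$ | $0.025$ | $\ge0.025$ | $\le0.116$ | $\ge0.062$ |
| $10^4$ | $0.025$ | $\ge0.078$ | $\le0.173$ | $\ge0.712$ |
| $10^6$ | $0.025$ | $\ge0.131$ | $\le0.231$ | $\ge7.21$ |

For one hundred inverters, the bounds do not rank the two local filters. For the larger fleets, no tuning of (16) within the budget matches the guarantee of (9).

## VI. Conclusion and Future Work

For deterministic sampled-data filters with a power budget, the absence of communication multiplies the worst-case frequency margin by $(1+o(1))\log(m)/r_g$ when $\nu$ is fixed. An exact network model does not reduce this leading term, and a filter that ignores the topology attains it. The results rely on the linear frequency-divider model and on sufficient headroom. Open questions include the lower-order gap in (15), the optimal margin when individual inverters saturate, and the behavior of the filter with converter and phase-locked-loop dynamics.

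## Appendix

### A. Proof of Proposition 1

Every filter has $z[j]=0$ for $j<\nu$. The drift $-R\mathbf 1$ therefore gives $h_i(\tau)=-\tau R$.

For the converse, let $z^\flat$ minimize $\frac12z^\top\Gamma z-R\mathbf 1^\top z$ over the vectors $z\ge0$ supported on the online set. A minimizer exists by (5a). The optimality conditions give $(\Gamma z^\flat)_i\ge R$ at online buses and $z^{\flat\top}\Gamma z^\flat=R\|z^\flat\|_1$. By (5a), $\|z^\flat\|_1\le RM$.

Set $z[j+\nu]=z^\flat$ if $h_i[j+1]<0$ for some online $i$, and $z[j+\nu]=0$ otherwise. Fix an online bus $i$ and a time $t$. Let $j_0T_s\le t$ be the last sampling time with $h_i[j_0]\ge0$. Then $z=z^\flat$, and hence $\dot h_i\ge0$, on $[j_0T_s+\tau,t]$. Before that interval, $\dot h_i\ge-R$. Thus $h_i(t)\ge-\tau R$. $\Box$

### B. Proof of Theorem 1

Write $z=z[j]\ge0$. Averaging (4) over the $j$th interval gives $\rho_i[j]\ge-R+(\Gamma z)_i\ge-R$. By (9) and $kR=r$,

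$$
z_i[j+\nu]\le\mathsf{ReLU}\bigl((z_i+b)e^{-k\rho_i[j]}-b\bigr)\le e^r z_ie^{-k(\Gamma z)_i}+b(e^r-1). \tag{20}
$$

Summing over $i$ and using (5b) and (12),

$$
\|z[j+\nu]\|_1\le\frac{e^rM}{ek}+mb(e^r-1)=(\psi(r)+\delta)RM .
$$

Since $(\Gamma z)_i\ge\Gamma_{ii}z_i$, we also have $z_ie^{-k(\Gamma z)_i}\le1/(ek\Gamma_{ii})$. Substitution in (20) gives the individual bound. The first $\nu$ inputs are zero, so (13a) holds at all times. Lemma 2 with $\Lambda=R$ and $\bar S=gRM$ gives (13b). $\Box$

### C. Proof of Theorem 2

Set $s:=1-1/r\in(0,1)$ and

$$
q:=\frac{g\chi}{1-s}=g\chi r=e^{r-1}>1 .
$$

Let $v_i[j]$ be the output of filter $i$ when its input is the ramp $h_i(t)=-sR\max\{t,0\}$. By (6), $v_i[j]=0$ for $j<\nu$. Define

$$
u_i[j]:=\frac{\chi\,|v_i[j]|}{(1-s)RM}.
$$

Call a nonempty set $\mathcal A\subseteq\mathcal F$ *hidden until $J$* if

$$
\sum_{i\in\mathcal A}u_i[j]\le1\qquad\text{for all }j<J. \tag{21}
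$$

*Step 1: A hidden set can be made to follow the ramp.* Let $\mathcal A$ be hidden until $J$. Let $v^{\mathcal A}[j]$ have entries $v_i[j]$ on $\mathcal A$ and zero elsewhere. In (K), put $\mathbf a=\mathbf 1_{\mathcal A}$. In (P), put $\mathbf a=\mathbf 1$ and take $\mathcal A$ as the online set. Define

$$
\varphi(t)=-sR\,\mathbf a-\Gamma v^{\mathcal A}[j],\qquad t\in[jT_s,(j+1)T_s),\quad j<J,
$$

and $\varphi(t)=0$ afterward. The entries of $\Gamma$ lie in $[0,\chi/M]$, so (21) gives $\|\varphi\|_\infty\le sR+(1-s)R=R$. In (K), $\operatorname{range}\Phi=\mathbb R^m$. In (P), both terms of $\varphi$ belong to $\operatorname{range}\Phi$. Thus $\varphi$ is admissible.

We claim that $h(t)=-sRt\,\mathbf a$ on $[0,JT_s]$. Suppose that this holds up to time $jT_s$, where $j<J$. The inverters in $\mathcal A$ have then seen only the ramp. The others have seen only zero or are offline. Hence $z[j]=v^{\mathcal A}[j]$, and (4) gives $\dot h=-sR\,\mathbf a$ on the next interval. The claim follows by induction.

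For $j<J+\nu$, the input $z[j]$ depends only on measurements up to time $JT_s$. Therefore $z[j]=v^{\mathcal A}[j]$ for all these $j$, and (7) implies

$$
\sum_{i\in\mathcal A}|v_i[j]|\le gRM,\quad\text{that is,}\quad\sum_{i\in\mathcal A}u_i[j]\le q,\qquad j<J+\nu. \tag{22}
$$

This is the only use of the budget.

*Step 2: Some inverter stays hidden for a long time.* If the logarithm in (14) is negative, there is nothing to prove. Otherwise let

$$
L:=\Bigl\lfloor\frac{\log\bigl((1-1/q)^2m/\nu\bigr)}{\log q}\Bigr\rfloor\ge0 .
$$

Define integers by $n_{L+1}=1$ and $n_l=\lceil qn_{l+1}\rceil$ for $l=L,\dots,1$. Since $n_l+\frac1{q-1}\le q\bigl(n_{l+1}+\frac1{q-1}\bigr)$, we have $n_l\le q^{L+2-l}/(q-1)$. Consequently,

$$
\nu\sum_{l=1}^Ln_l\le\frac{\nu q^{L+2}}{(q-1)^2}\le m. \tag{23}
$$

We construct sets $\mathcal F=\mathcal S_1\supseteq\dots\supseteq\mathcal S_{L+1}$ such that

$$
u_i[j]\le1/n_l\qquad\text{for all } i\in\mathcal S_l,\ j<l\nu. \tag{24}
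$$

This holds for $l=1$. Suppose that it holds for some $l\le L$, and fix $j$ with $l\nu\le j<(l+1)\nu$. At most $n_l-1$ members of $\mathcal S_l$ satisfy $u_i[j]>q/n_l$. Indeed, any $n_l$ such members would form a set hidden until $l\nu$, by (24), and would violate (22).

Remove these members for each of the $\nu$ values of $j$, and call the remaining set $\mathcal S_{l+1}$. Since $1/n_l\le q/n_l\le1/n_{l+1}$, it satisfies (24) with index $l+1$.

By (23), at most $\nu\sum_{l=1}^L(n_l-1)<m$ inverters are removed in total. Choose $i\in\mathcal S_{L+1}$. By (24), the set $\{i\}$ is hidden until $(L+1)\nu$.

*Step 3: The margin.* Step 1 with $\mathcal A=\{i\}$ gives an admissible drift for which

$$
-h_i\bigl((L+1)\tau\bigr)=sR(L+1)\tau\ge\tau R\,\frac s{\log q}\,\log\Bigl((1-1/q)^2\frac m\nu\Bigr).
$$

Finally, $s/\log q=(1-1/r)/(r-1)=1/r$. This proves (14). $\Box$

### D. Proof of Theorem 3

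The middle inequality holds because (P) includes the case in which all inverters are online.

*Lower bound.* Fix $m$ and $\xi\in(0,1)$. Take generators $0,1,\dots,m$ with inertias $1,\xi,\dots,\xi$. Connect GFL bus $i$ to generator $0$ with susceptance $1-\xi$ and to generator $i$ with susceptance $\xi$. Then

$$
\Gamma=(1-\xi)^2\mathbf 1\mathbf 1^\top+\xi I\succ0,\qquad \chi=(1+m\xi)\bigl((1-\xi)^2+\xi\bigr).
$$

As $\xi\to0$, $\chi\to1$. The bound (14) is continuous in $\chi$, so

$$
W_{\rm K}(m,g)\ge\frac{\tau R}{r_g}\Bigl(\log\frac m\nu+2\log(1-e^{1-r_g})\Bigr).
$$

With one generator, $\Gamma=\mathbf 1\mathbf 1^\top/M$ and $\chi=1$. Theorem 2 then gives the same bound in (P).

*Upper bound.* Take $r=r_g-1/\log m$ and $\delta=g-\psi(r)$ in Theorem 1. For large $m$, convexity gives

$$
\delta\ge\frac{\psi'(r)}{\log m}\ge\frac{\psi'(r_g)}{2\log m}>0 .
$$

The logarithm in (13b) is therefore at most $\log m+\log\log m+O(1)$. Moreover, $1/r=1/r_g+O(1/\log m)$ and $T_s\le\tau$. All implied constants depend only on $g$, and (15) follows. $\Box$

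### E. Proof of Proposition 2

Put $E_i^0[l]:=R\bigl(1+a_iT_s(l+1)\bigr)$. Under the drift $-R\mathbf 1$ with all inverters online, $z=0$ on $[0,\tau)$. Hence $E_i[l]=E_i^0[l]$ for $0\le l<\nu$, and

$$
z_i[2\nu-1]=p_i:=\vartheta_ik_i\sum_{l=0}^{\nu-1}E_i^0[l].
$$

By (7), some $i$ has $p_i\le gRM/m$. Let $L:=\lfloor\sqrt{m/(2g\chi)}\rfloor$, and assume $L\ge1$, since otherwise the claim is trivial.

Consider filter $i$ in the scalar loop $\dot h_i=-R+\Gamma_{ii}z_i$. Since $z_i\ge0$, we have $E_i[l]\le E_i^0[l]$ for $l\ge0$. For $j<L\nu$, (16) gives

$$
z_i[j]\le\vartheta_ik_i\sum_{l=0}^{L\nu-1}E_i^0[l]\le L^2p_i\le\frac{RM}{2\chi}.
$$

The second inequality holds because $\sum_{l=0}^{n-1}E_i^0[l]=R\bigl(n+a_iT_sn(n+1)/2\bigr)$, and this quantity divided by $n^2$ decreases with $n$. Thus $\Gamma_{i'i}z_i\le R/2$ for all $i'$ on $[0,L\tau)$.

In (P), this loop occurs when only $i$ is online and $\varphi=-R\mathbf 1$. In (K), it occurs on $[0,L\tau)$ under the admissible drift with $\varphi_i=-R$ and $\varphi_{i'}=-\Gamma_{i'i}z_i$ for $i'\ne i$, which keeps the other buses at rest. In both cases $\dot h_i\le-R/2$ on this interval, so $h_i(L\tau)\le-L\tau R/2$. $\Box$

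### F. Proof of Theorem 4

All buses have one frequency, which we denote by $\omega$, and $\chi=1$.

*Lower bound.* Suppose that some local filters guarantee $|\omega|\le\Omega$. We may assume $\Omega\le\tau R\log m$. Follow the proof of Theorem 2 with $g:=2+4\nu\log m$. Only (22) needs a new argument.

Let $\mathcal A$ be hidden until $J$, and fix $j<J+\nu$. Each nonempty set $\mathcal A^\pm:=\{i\in\mathcal A:\pm v_i[j]>0\}$ is also hidden until $J$. Apply the construction of Step 1 to it. The frequency changes by at most $2\Omega$ during the $j$th interval, so

$$
\sum_{i\in\mathcal A^\pm}|v_i[j]|\le M\Bigl(R+\frac{2\Omega}{T_s}\Bigr)\le\frac{gRM}2 .
$$

Adding the two bounds proves (22). Hence $\Omega$ is at least (14). Since $r_g\sim\log g$ as $g\to\infty$, this gives $\Omega\ge(1-o(1))\tau R\log m/\log\log m$.

*Upper bound.* For large $m$, let $g:=\log m/(\log\log m)^2$, $r:=r_{g/2}$, and $\delta:=g/2$. Use the two-sided filter with (12) and $\omega_{\rm b}=-\omega_{\rm a}=w:=(1+g)\tau R$.

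We prove $\|z[j]\|_1\le gRM$ by induction. It holds for the first $\nu$ inputs. Suppose that it holds through index $j+\nu-1$. Then $|\dot\omega|\le(1+g)R$ up to time $(j+1)T_s$. The samples $\omega[j+1-\nu]$ and $\omega[j+1]$ differ by at most $w$, so they cannot lie beyond opposite levels. It follows that $z[j]$ and $z[j+\nu]$ are both nonnegative or both nonpositive. Estimate (20), or its mirror image, gives $\|z[j+\nu]\|_1\le gRM$.

Lemma 2 now yields

$$
|\omega(t)|\le\frac{\tau R}r\log\bigl(1+2m(e^r-1)\bigr)+2(1+g)\tau R .
$$

Since $r\sim\log\log m$ and $g=o(\log m/\log\log m)$, the claim follows. $\Box$

### G. Proof of Theorem 5

*Step 1: A state bound independent of the fleet.* As in [16], we combine different powers of two quadratic forms. Write $f=Bd$. Its angle component is zero. By (17) and completion of the square, there is $c_0>0$, depending only on $A$ and $P$, such that $x^\top P(Ax+f)\le c_0\|f\|_P^2$.

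Let $Q\succ0$ solve $A^\top Q+QA=-2P$, and choose $\kappa$ with $\|v\|_Q\le\kappa\|v\|_P$ for all $v$. By (17) and Lemma 1, $\|Gz\|_P\le\sqrt\gamma\,\|z\|_1$. Hence

$$
\frac{d}{dt}\|x\|_Q\le-\frac{\|x\|_P}\kappa+\kappa\|f\|_P+\kappa\sqrt\gamma\,\|z\|_1 .
$$

For $\mu>0$, define $U_\mu(x):=\frac12\|x\|_P^2+\frac\mu{\kappa\sqrt\gamma}\|x\|_Q$. Whenever

$$
z^\top Cx\le-\mu\|z\|_1, \tag{25}
$$

the terms containing $z$ have a nonpositive sum, and

$$
\dot U_\mu\le c_0\|f\|_P^2+\frac\mu{\sqrt\gamma}\|f\|_P-\frac\mu{\kappa^2\sqrt\gamma}\|x\|_P . \tag{26}
$$

Take $\mu:=\frac12\min\{-\omega_{\rm a},\omega_{\rm b}\}$. For $\|f\|_P\le\bar f$, the right side of (26) is negative outside a fixed ball. Thus there is a number $X$, depending only on the data, such that $\|x\|_P<X$ on any interval $[0,t]$ on which (25) holds almost everywhere.

*Step 2: Constants.* With $\|A\|_P$ the induced norm, set

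$$
R:=\sqrt\gamma\,(\|A\|_PX+\bar f),\qquad M_{\rm e}:=\frac{X^2}{\mu^2},\qquad \bar S:=3RM_{\rm e},
$$

$$
\Lambda:=2R+\gamma\bar S,\qquad k:=\frac R{\Lambda^2},\qquad \beta:=\frac{R\bar S}{2\Lambda},\qquad \tau_0:=\frac\mu\Lambda .
$$

Since $\|Cv\|_\infty\le\sqrt\gamma\,\|v\|_P$, the bound $\|x\|_P\le X$ implies $\|\varphi\|_\infty\le R$.

*Step 3: The power bound.* Suppose that $\|z[l]\|_1\le\bar S$ for all $l\le j+\nu-1$. This holds for $j=0$.

Consider an interval $[0,t_1]\subseteq[0,(j+1)T_s]$ on which $\|x\|_P\le X$. On it, $\|\dot\omega\|_\infty\le\Lambda$. A positive $z_i(t)$ is triggered by a sample below $\omega_{\rm a}$ taken at most $\tau$ earlier, and similarly for a negative one. Therefore

$$
z_i(t)>0\Rightarrow\omega_i(t)<\omega_{\rm a}+\tau\Lambda,\qquad z_i(t)<0\Rightarrow\omega_i(t)>\omega_{\rm b}-\tau\Lambda. \tag{27}
$$

Because $\tau\Lambda\le\mu$, this implies (25), and Step 1 gives $\|x(t_1)\|_P<X$. By continuity, $\|x\|_P<X$ on all of $[0,(j+1)T_s]$, and the preceding estimates hold there.

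Write $z=z[j]$, $\rho=\rho[j]$, and $S=\|z\|_1$. By (25) and (17),

$$
\mu S\le-(Gz)^\top Px\le X\sqrt{z^\top\Gamma z}.
$$

Thus $z^\top\Gamma z\ge S^2/M_{\rm e}$, even if $z$ has entries of both signs. Averaging (4) gives $z^\top\rho\ge S^2/M_{\rm e}-RS$.

If $z_i[j+\nu]>0$, it equals $(\mathsf{ReLU}(z_i)+b)e^{-k\rho_i}-b$. The negative case is symmetric. In all cases,

$$
|z_i[j+\nu]|\le|z_i|\,e^{-k\operatorname{sgn}(z_i)\rho_i}+b(e^{k\Lambda}-1).
$$

We have $k\Lambda\le1$. Use $e^u\le1+u+u^2$ for $|u|\le1$, together with $k^2\Lambda^2=kR$ and $mb(e^{k\Lambda}-1)\le2k\Lambda\beta=kR\bar S$. This gives

$$
\|z[j+\nu]\|_1\le S+k\Bigl(2RS+R\bar S-\frac{S^2}{M_{\rm e}}\Bigr)=:H(S).
$$

On $[0,\bar S]$, $H'\ge1-4R^2/\Lambda^2\ge0$, and $H(\bar S)=\bar S$. Hence $\|z[j+\nu]\|_1\le\bar S$, which completes the induction.

*Step 4: Containment.* By Lemma 2, each level is exceeded by at most

$$
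\tau\,\frac{\Lambda^2}R\log\Bigl(1+\frac{2\Lambda m}R\Bigr)+\Lambda\tau\le c\,\tau\log(m+1),\qquad c:=\frac{2\Lambda^3}{R^2}+\frac\Lambda{\log2}.
$$

This proves *i)*.

*Step 5: Convergence.* Let

$$
\mu^\star:=\min\{\omega^\star-\omega_{\rm a},\ \omega_{\rm b}-\omega^\star\}-\tau\Lambda>0
$$

and $\tilde x:=x-x^\star$. For large $t$, $\dot{\tilde x}=A\tilde x+Gz$. By (27), $z^\top C\tilde x\le-\mu^\star\|z\|_1$. Thus (26) applies to $\tilde x$ with $f=0$ and $\mu=\mu^\star$.

The trajectory is bounded, so $U_{\mu^\star}(\tilde x)$ is at most a constant times $\|\tilde x\|_P$. It therefore decays exponentially, and so does $\tilde x$. After a finite time all frequencies remain in $(\omega_{\rm a},\omega_{\rm b})$. Equations (9) and (10) then give $z(t)=0$ for all large $t$. $\Box$

## References

[1] D. Ajeyemi and E. Dall'Anese, "Decentralized control barrier function filters for frequency containment with inverters," arXiv:2611.34558, 2026.

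[2] E. Dall'Anese, "Local safety filters for networked systems via two-time-scale design," *IEEE Control Systems Letters*, 2026, arXiv:2603.03632.

[3] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Automatic Control*, vol. 62, no. 8, 2017.

[4] Y. Zhang and J. Cortés, "Distributed transient frequency control for power networks with stability and performance guarantees," *Automatica*, vol. 105, 2019.

[5] R. Pates and E. Mallada, "Robust scale-free synthesis for frequency control in power systems," *IEEE Trans. Control of Network Systems*, vol. 6, no. 3, 2019.

[6] Y. Jiang, R. Pates, and E. Mallada, "Performance tradeoffs of dynamically controlled grid-connected inverters in low inertia power systems," arXiv:1705.00547, 2017.

[7] S. Bolognani, R. Carli, G. Cavraro, and S. Zampieri, "On the need for communication for voltage regulation of power distribution grids," *IEEE Trans. Control of Network Systems*, vol. 6, no. 3, 2019.

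[8] E. Tegling and H. Sandberg, "Noise-induced limitations to the scalability of distributed integral control," arXiv:1802.03187, 2018.

[9] L. Ballotta, M. R. Jovanović, and L. Schenato, "Can decentralized control outperform centralized? The role of communication latency," arXiv:2109.00359, 2021.

[10] P. Tseng and D. P. Bertsekas, "On the convergence of the exponential multiplier method for convex programming," *Mathematical Programming*, vol. 60, 1993.

[11] V. Jacobson, "Congestion avoidance and control," in *Proc. ACM SIGCOMM*, 1988.

[12] F. Paganini, J. Doyle, and S. Low, "Scalable laws for stable network congestion control," in *Proc. IEEE Conf. Decision and Control*, 2001.

[13] B. Awerbuch and R. Khandekar, "Stateless distributed gradient descent for positive linear programs," *SIAM J. Computing*, vol. 38, no. 6, 2009.

[14] W. E. Ricker, "Stock and recruitment," *J. Fisheries Research Board of Canada*, vol. 11, no. 5, 1954.

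[15] F. Milano and Á. Ortega, "Frequency divider," *IEEE Trans. Power Systems*, vol. 32, no. 2, 2017.

[16] W. Liu, Y. Chitour, and E. Sontag, "On finite-gain stabilizability of linear systems subject to input saturation," *SIAM J. Control and Optimization*, vol. 34, no. 4, 1996.
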